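# Self-Contrastive Estimation for Multivariate Point Processes: Cycles and a Sharp Growth Cap

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-contrastive estimation needs a noise process that resembles the data, and an obvious candidate is the model that was just fitted. We ask what happens when this refitting is repeated. For log-linear intensities, every round is a concave problem and the only fixed point is the maximum likelihood estimate. This fixed point is locally attracting for all data exactly when the noise ratio $M$ is at least 1. Globally, no $M$ is safe. Started from a model within a factor $1+\varepsilon$ of the truth, training can jump onto an attracting cycle of arbitrarily bad models, and no fixed rate of parameter averaging prevents this. We then give a repair. If $M>1$ and no round may multiply an intensity by more than an explicit factor $\kappa^*\sim M\log M$, the likelihood increases to its maximum from every start. The factor does not depend on the model, its dimension or the data. It is exactly optimal for monotonicity and, for large $M$, optimal up to a constant for convergence.

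## 1 Introduction

Maximum likelihood estimation (MLE) of a point process requires integrating the intensities of all event types over time. Mei et al. (2020) avoid the integral with **noise-contrastive estimation** (NCE), in which the model learns to tell observed events from the events of $M$ noise streams. As they observe, $M$ need not be an integer.

The noise process must be trained too. In their Appendix C.2, they suggest training it by NCE against a snapshot of itself. They do not analyze this loop, and their optimality theorem assumes that the model family contains the truth. A noise model is deliberately coarse, so that assumption is particularly doubtful for it. Does a misspecified model that is repeatedly trained against itself settle down?

We answer this question for log-linear intensities when each round is solved to optimality. The loop can fail even if the misspecification is tiny and the initial model is nearly perfect (section 3.1). We determine how far an intensity may grow in one round if the likelihood is never to decrease, and show that this cap gives global convergence (sections 3.2 and 3.3). Section 4 discusses earlier work.

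## 2 Preliminaries

### 2.1 Event Streams and Log-Linear Intensities

A multivariate point process on $[0,T)$ assigns an **intensity** to each event type $k$ at each time $t$, given the history $x_{[0,t)}$. We call $\omega=(x_{[0,t)},t,k)$ a **site** and study intensities
$$\lambda_\theta(\omega)=\lambda_0(\omega)\,e^{\theta\cdot s(\omega)},\qquad \theta\in\mathbb R^d .$$
The **base rate** $\lambda_0$ and the **features** $s$ may depend on the whole history. Define measures $\nu$ and $\mu$ on sites by
$$\int f\,d\nu=\mathbb E\sum_{\text{events }\omega}f(\omega),\qquad \int f\,d\mu=\mathbb E\int_0^T\sum_{k}f(\omega)\lambda_0(\omega)\,dt .$$
The expectation is over an observed stream, drawn either from the true process or from a finite training set.

**Assumption 1 (Boundedness).** *The measures $\mu,\nu$ are finite and $s$ is bounded.*

### 2.2 Maximum Likelihood Estimation Without a True Parameter

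Up to a constant, the expected log-likelihood is
$$J_{\rm LL}(\theta)=\int\theta\cdot s\,d\nu-\int e^{\theta\cdot s}\,d\mu .$$

**Assumption 2 (Nondegeneracy).** *The matrices $\int ss^\top d\mu$ and $\int ss^\top d\nu$ are nonsingular, and $J_{\rm LL}$ attains its maximum.*

Both assumptions are in force throughout, and every model constructed in our theorems satisfies them. Thus $J_{\rm LL}$ is strictly concave, with a unique maximizer $\hat\theta$ and compact superlevel sets. We do not assume that $\lambda_{\hat\theta}$ generated the data.

### 2.3 Noise-Contrastive Estimation in Continuous Time

Mei et al. draw noise events conditionally on the *observed* history. Suppose the noise has total intensity $M\lambda_\theta$, where $M>0$, and we are fitting $\theta'$. Write $u=(\theta'-\theta)\cdot s$ for the log-ratio of the new intensity to the old one. Their objective is then
$$J_{\rm NC}(\theta'\mid\theta)=\int\log\frac{e^u}{e^u+M}\,d\nu+M\int e^{\theta\cdot s}\log\frac1{e^u+M}\,d\mu .$$
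Its gradient in $\theta'$ is $-\frac M{M+1}\Phi(\theta,\theta')$, where
$$\Phi(\theta,\theta')=\int s\,e^{\theta\cdot s}g(u)\,d\mu-\int s\,w(u)\,d\nu,\qquad w(u)=\frac{M+1}{e^u+M},\quad g(u)=e^uw(u). \tag{1}$$

## 3 Using the Model as Its Own Noise

Let $N(\theta)=\operatorname{argmax}_{\theta'}J_{\rm NC}(\theta'\mid\theta)$. **Self-contrastive training** is the iteration
$$\theta_{r+1}=(1-\gamma)\theta_r+\gamma N(\theta_r),\qquad 0<\gamma\le1. \tag{2}$$
The plain scheme has $\gamma=1$. For $\gamma<1$, the noise uses a moving average of the fitted parameters.

The map $N$ is well defined and smooth, and its only fixed point is $\hat\theta$ (Lemma 1 in Appendix A). If the model is correct, $N(\theta)$ equals the true parameter for every $\theta$, so the plain scheme finishes in one round. One might therefore expect a nearly correct model to converge quickly.

### 3.1 Two Failures: Instability and Cycling

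The first failure is local, and enough noise removes it.

**Theorem 1 (Stability).** *Let $G=\int ss^\top d\nu$ and $H=\int ss^\top e^{\hat\theta\cdot s}d\mu$. The Jacobian of (2) at $\hat\theta$ has eigenvalues*
$$1-\gamma\,\frac{M+1}{M+\rho},$$
*where $\rho$ ranges over the eigenvalues of $H^{-1}G$. The point $\hat\theta$ is locally attracting for all models and data if and only if $\gamma\le 2M/(M+1)$. For the plain scheme, this condition is $M\ge1$.*

The second failure occurs for every $M$ and $\gamma$.

**Theorem 2 (Cycling).** *Fix $M>0$ and $\gamma\in(0,1]$. There is an $n_0$ such that, for all $n\ge n_0$, $\varepsilon>0$ and $D>0$, some log-linear model and some true process have the following properties. Both are homogeneous Poisson, with at most $2n^2+n$ types, and $d=n$.*

1. *The initial model $\theta_0=0$ is exactly right on every type but one. On that type, the true rate is $1+\varepsilon$ times the model's rate.*
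2. *From $\theta_1$ onward, iteration (2) follows an attracting cycle of period $n$.*
3. *Every model on the cycle has a log-likelihood lower than that of $\theta_0$ by at least $D$ nats per expected event.*

*For $\gamma=1$, one can take $n_0=4$ for every $M$.*

The source of the trouble is that $g$ in (1) saturates at $M+1$. A type that the noise rarely generates can therefore acquire a huge intensity at little cost. The next round corrects it, but may inflate another type in doing so. Appendix B shows that these corrections can form a closed loop.

The failure does not need infinite data. In these examples a training set enters only through its empirical rates, and an attracting cycle persists under small perturbations. So training from $\theta_0$ is trapped with probability tending to 1 as the training set grows.

### 3.2 Capping the Growth of Intensities

For $\kappa>1$, let
$$\mathcal C_\kappa=\{\delta:\ \delta\cdot s\le\log\kappa\quad\mu\text{-a.e.}\}.$$
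These are the steps that multiply no intensity by more than $\kappa$. Decreases are unrestricted. Choose a closed convex set $\mathcal C\subseteq\mathcal C_\kappa$ with $0$ in its interior. **Capped training** is
$$\theta_{r+1}=\theta_r+\gamma\delta_r,\qquad \delta_r=\operatorname*{argmax}_{\delta\in\mathcal C}J_{\rm NC}(\theta_r+\delta\mid\theta_r). \tag{3}$$

**How to choose the cap.** If $\gamma<2M/(M+1)$, let $\kappa^*$ be the unique root $\kappa>1$ of
$$\frac{(M+1)\kappa}{\kappa+M}=\frac{\kappa^\gamma-1}{\gamma\log\kappa}. \tag{4}$$
Otherwise put $\kappa^*=1$. The left side is NCE's marginal penalty for raising a log-intensity, evaluated at the fitted value. The right side is the likelihood's marginal penalty, averaged over the step taken.

For $\gamma=1$, the values $M=2,10,100$ give $\kappa^*\approx2.8,\ 28,\ 536$. At $\kappa=cM\log M$ the two sides are asymptotic to $M$ and $cM$, so $\kappa^*\sim M\log M$.

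**How to enforce it.** One may take $\mathcal C$ to be the ball of radius $\log\kappa^*/\sup\|s\|$. Projecting onto this ball takes $O(d)$ time and no intensity evaluations.

### 3.3 Theoretical Guarantees: Convergence and Sharpness

**Theorem 3 (Convergence).** *Let $\gamma<2M/(M+1)$ and $1<\kappa\le\kappa^*$. Every round of (3) that does not start at $\hat\theta$ strictly increases $J_{\rm LL}$. From every initial point, $\theta_r\to\hat\theta$. The constraint is eventually inactive, and the convergence is geometric.*

Capped training thus has the ascent property of the EM algorithm, although it never evaluates the likelihood. On a finite training set, its limit is the exact MLE for that set.

**Theorem 4 (Sharpness).** *Take $\mathcal C=\mathcal C_\kappa$.*

*(a) For every $M$, $\gamma$ and $\kappa>\kappa^*$, there is a two-type model in which a round of (3) decreases $J_{\rm LL}$.*

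*(b) For $\gamma=1$, all sufficiently large $M$, and $\kappa\ge82M\log M$, there is a model in which (3) has a nonconstant periodic orbit.*

For the plain scheme, the largest cap that guarantees convergence is therefore $\Theta(M\log M)$. Both theorems are proved in Appendix C.

**Scope.** Our rounds optimize the expectation over noise events, so we do not account for noise-sampling error. Also, the positive results need log-linearity. Consider two types with additive rates $1\pm\theta$, each with true rate $\eta$. The MLE is $0$. Yet the second derivative of $J_{\rm NC}(\cdot\mid0)$ at $0$ is $2M(1-\eta(M+2))/(M+1)^2$, which is positive for small $\eta$.

## 4 Related Work

Gutmann and Hyvärinen (2010) introduced NCE and suggested using a preliminary fit as the noise. Baddeley et al. (2014) developed a similar logistic objective for spatial point processes.

The closest earlier analysis is by Goodfellow (2014), who coined the term *self-contrastive estimation*. He showed that refreshing the noise after every gradient step gives the expected MLE gradient, up to a constant factor. The fixed-point claim in our Lemma 1 is the point-process form of his identity. That identity does not control a round in which the model moves away from its noise. Xu (2022) refreshes the noise at intervals and finds empirically that short intervals work better. Zheng et al. (2025) use several rounds of a related objective for image generation, and prove optimality under unlimited model capacity. We know of no earlier stability threshold, cycle or sharp ascent condition for this iteration.

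Yu et al. (2026) prove convergence guarantees for gradient ascent on NCE with *fixed* noise and sufficiently large $M$. Theorem 2 shows that no single $M$ suffices for all models once the fit is fed back as noise. Chen et al. (2026) obtain oscillations in iterated preference optimization from cyclic preferences. In our setting, the target is a single strictly concave likelihood.

Restricting the steps taken on a local surrogate is an old idea, used in Monte Carlo MLE (Geyer and Thompson, 1992) and policy optimization (Schulman et al., 2015). Our contribution is the sharp, model-independent cap for NCE. The method of finding cycles through convex feasibility and cyclic symmetry comes from work on the heavy-ball method by Goujaud et al. (2023). An attracting heavy-ball cycle was given earlier by Lessard et al. (2016).

## 5 Conclusion

Training a log-linear point process against its previous fit can turn a nearly perfect model into a permanently bad one. Neither a larger fixed noise ratio nor a fixed averaging rate rules this out. For $M>1$, capping the growth of intensities restores monotone convergence to the MLE, and $M\log M$ is the right order for the cap.

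# Appendices

Our examples are homogeneous Poisson processes on $[0,1)$ with finitely many types. Each type is specified by a feature vector, a base rate (its $\mu$-mass) and a true rate (its $\nu$-mass). If all rates are positive and the features span $\mathbb R^d$, then $J_{\rm LL}\to-\infty$ at infinity, so both assumptions hold.

## A Proof Details for Stability

**Lemma 1.** *The function $J_{\rm NC}(\cdot\mid\theta)$ is strictly concave with compact superlevel sets. Its maximizer $N(\theta)$ is smooth in $\theta$, and $N(\theta)=\theta$ if and only if $\theta=\hat\theta$. The Jacobian of $N$ is $A^{-1}B$, where*
$$\begin{aligned}A&=\int ss^\top(1-p)\,e^{\theta\cdot s}g(u)\,d\mu+\int ss^\top p\,w(u)\,d\nu,\\ B&=\int ss^\top p\,w(u)\,d\nu-\int ss^\top p\,e^{\theta\cdot s}g(u)\,d\mu,\end{aligned}\tag{5}$$
*with $u=(N(\theta)-\theta)\cdot s$ and $p=e^u/(e^u+M)$.*

*Proof.* We have $w'=-pw$ and $g'=(1-p)g$. So at any pair $(\theta,\theta')$, the derivatives $\partial_{\theta'}\Phi$ and $-\partial_\theta\Phi$ are given by the expressions in (5). The first is positive definite, which proves strict concavity.

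The limiting slope of $J_{\rm NC}(\cdot\mid\theta)$ in a direction $v\ne0$ is
$$-\int(v\cdot s)_-\,d\nu-M\int(v\cdot s)_+\,e^{\theta\cdot s}d\mu .$$
If it were zero, $J_{\rm LL}(\hat\theta+tv)$ would be nondecreasing in $t$, contradicting the uniqueness of $\hat\theta$. So it is negative, and the superlevel sets are compact.

Hence $N(\theta)$ is the unique zero of $\Phi(\theta,\cdot)$. The implicit function theorem gives smoothness and the Jacobian. Finally, $\Phi(\theta,\theta)=-\nabla J_{\rm LL}(\theta)$. ∎

*Proof of Theorem 1.* At $\hat\theta$ we have $u=0$ and $p=1/(M+1)$, so $A^{-1}B=(G+MH)^{-1}(G-H)$. Its eigenvalues are $(\rho-1)/(\rho+M)$, which gives the stated formula. Since $\rho>0$, all eigenvalues of the Jacobian of (2) lie in $(-1,1)$ when $\gamma\le2M/(M+1)$.

Conversely, take two types with features $\pm1$, base rates $1$ and true rates $\eta$. Then $\hat\theta=0$ and $\rho=\eta$. If $\gamma>2M/(M+1)$, the eigenvalue is below $-1$ for small $\eta$. ∎

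## B Proof Details for Cycling

We prescribe the trajectory and then find a model that follows it. The equations $\Phi=0$ are linear in the rates, so we need to show that a certain convex cone is the whole space. We first rule out separating hyperplanes with cyclic symmetry (B.1), then all others (B.2). Finally we make the cycle attracting (B.3).

Let $n\ge4$ and index the coordinates of $\mathbb R^n$ modulo $n$. The trajectory will be
$$0\to e_0\to e_1\to\cdots\to e_{n-1}\to e_0,$$
where the $e_i$ are the standard basis vectors. Write $\mathbf 1$ for the all-ones vector and $(\tau^is)_k=s_{i+k}$ for the cyclic shift. For a feature vector $s$, put
$$\Delta_i=s_{i+1}-s_i,\qquad w_i=w(\Delta_i/\gamma),\qquad f_i=e^{s_i}g(\Delta_i/\gamma).$$
Adding $t\mathbf 1$ to $s$ leaves $w_i$ unchanged and multiplies $f_i$ by $e^t$. Let $c_M=\max(M+1,\,1+1/M)$. Since $\gamma\le1$,
$$w_i\le c_M\min(1,e^{-\Delta_i}),\qquad f_i\le c_M\,e^{\min(s_i,s_{i+1})}. \tag{6}$$
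Also, $w(u)\to1+1/M$ as $u\to-\infty$.

We will use the **sawtooth** $s=(0,-2,-3,\ldots,-n)$ twice. Its differences are $(-2,-1,\ldots,-1,n)$. For this vector,
$$\Gamma_k:=\sum_if_i\Delta_{i+k}=-\sum_if_i-f_{-k}+(n+1)f_{-1-k}. \tag{7}$$

### B.1 Ruling Out Symmetric Certificates

**Lemma 2.** *There is an $n_0=n_0(M,\gamma)$, equal to $4$ if $\gamma=1$, such that the following holds for $n\ge n_0$. Let $b\cdot\mathbf 1=0$ and write $y_i=b\cdot\tau^is$. If*
$$\sum_if_iy_i\ge0\qquad\text{and}\qquad\sum_iw_iy_i\le0 \tag{8}$$
*for every $s\in\mathbb R^n$, then $b=0$.*

*Proof.* In Steps 1–3 we divide one inequality of (8) by $R^2$ and let $R\to\infty$. All $y_i$ are $O(R^2)$, and (6) makes the omitted terms exponentially small.

*Step 1.* Fix $j\notin\{0,1\}$. Take $s_0=s_1=0$, $s_j=\pm R^2$, and all other coordinates equal to $-R$. Then $f_0=1$ and $y_0=\pm R^2b_j+O(R)$. We use the first inequality.

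With the minus sign, only $i=0$ matters, so $b_j\le0$. With the plus sign and $3\le j\le n-2$, again only $i=0$ matters, so these $b_j$ vanish.

With the plus sign and $j=n-1$, we must also keep $i=n-1$. Here $y_{n-1}=R^2b_0+O(R)$ and $f_{n-1}\to\xi$, where $\xi=1+1/M$ if $\gamma=1$ and $\xi=0$ otherwise. Thus $b_{n-1}+\xi b_0\ge0$.

*Step 2.* Take $s_0=R^2$ and $s_k=kR$ for $1\le k<n$. Only $i=0$ matters in the second inequality, which gives $b_0\le0$. By Step 1, $b_{n-1}=0$, so $b$ is supported on $\{0,1,2\}$. If $\gamma=1$, we also get $b_0=0$.

*Step 3.* Take $s_0=0$, $s_1=-R$, and $s_k=-R^2+kR$ for $2\le k<n$. Only $i=0,1$ matter in the second inequality, and both weights tend to $1+1/M$. We have
$$y_0=-R^2b_2+O(R),\qquad y_1=-R^2(b_1+b_2)+O(R).$$
Hence $b_1+2b_2\ge0$. As $b_0+b_1+b_2=0$, we obtain $b_0\le b_2\le0$. This finishes the case $\gamma=1$.

*Step 4.* We now have $y_i=-b_0\Delta_i+b_2\Delta_{i+1}$. On the sawtooth, the first inequality reads
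$$(b_2-b_0)\Gamma_0+b_2(\Gamma_1-\Gamma_0)\ge0. \tag{9}$$
Here $f_0=g(-2/\gamma)>0$ does not depend on $n$, whereas $f_{-1}\le c_Me^{-n}$. For large $n$, equation (7) gives
$$\Gamma_0\le-f_0+(n+1)f_{-1}<0,\qquad \Gamma_1-\Gamma_0\ge f_0-(n+2)f_{-1}>0 .$$
Both terms of (9) are nonpositive, so both vanish. Therefore $b=0$. ∎

### B.2 Realizing the Trajectory

Iteration (2) follows our trajectory if and only if the $n+1$ vectors
$$\Phi(0,\,e_0/\gamma),\qquad \Phi\big(e_j,\ e_j+(e_{j+1}-e_j)/\gamma\big)\quad(0\le j<n) \tag{10}$$
all vanish. Call a type **correct** if its true rate equals its base rate. Put $h(t)=g(t/\gamma)-w(t/\gamma)$. This function is bounded, has the sign of $t$, and tends to $-(1+1/M)$ at $-\infty$. Per unit of base rate, a correct type with feature $s$ contributes
$$F(s)=\big(h(s_0)\,s,\ (f_0-w_0)\,s,\ \ldots,\ (f_{n-1}-w_{n-1})\,s\big)$$
to (10).

We allow one **incorrect** type. Its feature is $\beta\mathbf 1$, and its true rate is $1+\varepsilon$ times its base rate. Per unit of base rate, it contributes $E=-\beta(c_*\mathbf 1,c\mathbf 1,\ldots,c\mathbf 1)$, where
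$$c_*=(1+\varepsilon)w(\beta/\gamma)-g(\beta/\gamma),\qquad c=1+\varepsilon-e^\beta .$$
Both numbers tend to $\varepsilon$ as $\beta\to0$. Fix $\beta>0$ so small that both are positive and $c_*/c<1+1/M$.

We also need features that act on only one step. Write $z^+=z_0+(z_1-z_0)/\gamma$ and let
$$Z=\{z:\ 0<z^+<z_0,\ \ z_k<0\text{ for }k\notin\{0,1\}\}.$$
This set is open and nonempty. For $s=Rz$ with $z\in Z$ and $R\to\infty$,
$$f_0=e^{Rz^+}\big(1+1/M+o(1)\big),\qquad f_i\to0\quad(i\ne0). \tag{11}$$

**Lemma 3.** *For $n\ge n_0$, the convex cone generated by $E$ and the vectors $F(s)$ is all of $(\mathbb R^n)^{n+1}$.*

*Proof.* Otherwise the cone lies in a closed half-space, with a nonzero inward normal $(b^*,b^0,\ldots,b^{n-1})$. Put
$$\Psi(s)=\sum_j(f_j-w_j)\,b^j\cdot s,\qquad \sigma_*=b^*\cdot\mathbf 1,\qquad \sigma=\sum_jb^j\cdot\mathbf 1 .$$
Then $c_*\sigma_*+c\sigma\le0$, and
$$h(s_0)\,b^*\cdot s+\Psi(s)\ge0\quad\text{for all }s. \tag{12}$$

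First take $s=t\mathbf 1$. The limits $t\to\infty$ and $t\to-\infty$ give $\sigma\ge0$ and $(1+1/M)\sigma_*+\sigma\ge0$. Hence
$$(1+1/M)\sigma_*\ge-\sigma\ge(c_*/c)\,\sigma_*,$$
which forces $\sigma_*\ge0$. Since $c_*\sigma_*+c\sigma\le0$, we conclude that $\sigma_*=\sigma=0$.

Next define $b$ by $b_k=\sum_jb^j_{j+k}$, so that $b\cdot\mathbf 1=\sigma=0$. With $y_i=b\cdot\tau^is$, reindexing gives
$$\sum_i\Psi(\tau^is)=\sum_i(f_i-w_i)y_i. \tag{13}$$
Summing (12) over the shifts of $s+t\mathbf 1$ yields
$$\sum_ih(s_i+t)\,b^*\cdot\tau^is+\sum_i(e^tf_i-w_i)y_i\ge0 .$$
The first sum is bounded in $t$. It tends to $0$ as $t\to-\infty$, because $\sum_i\tau^is$ is a multiple of $\mathbf 1$. The limits $t\to\pm\infty$ therefore give (8), and Lemma 2 shows that $b=0$.

By (13), the $n$ functions $t\mapsto\Psi(\tau^is+t\mathbf 1)$ now sum to zero. Each is bounded below by (12), so each is bounded. But $\Psi(s+t\mathbf 1)$ is a linear combination of $te^t$, $e^t$, $t$ and $1$. Its coefficient of $e^t$ must therefore vanish:
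$$\sum_jf_j\,b^j\cdot s=0\quad\text{for all }s .$$
Taking $s=Rz$ and using (11) gives $b^0\cdot z=0$ on the open set $Z$. So $b^0=0$. Using the shifts of $Z$ gives $b^j=0$ for every $j$.

Finally, (12) says that $h(s_0+t)\,b^*\cdot s\ge0$ for all $s$ and $t$. Since $h$ takes both signs, $b^*=0$. The normal is zero, a contradiction. ∎

### B.3 Making the Cycle Attracting

*Proof of Theorem 2.* By Lemma 3, some finite family of generators already generates the whole space: include those needed to represent each coordinate vector and its negative. Fix this family. By Carathéodory's theorem, any vector $v$ is a nonnegative combination of a linearly independent subfamily. This uses at most $n(n+1)$ generators. Their coefficients are $O(\|v\|)$, because there are finitely many subfamilies.

**The model.** Choose a basis of $\mathbb R^n$ inside $Z$. For each basis vector $z$, create $n$ correct types whose features are the shifts of $Rz$ and whose base rates are $e^{-Rz^+}/R$. Call these $n^2$ types *rare*. By (11), their total contribution $v_R$ to (10) stays bounded as $R\to\infty$.

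Cancel $v_R$ by adding types from the fixed family. These added types have bounded features and bounded rates. Now (10) vanishes, so the iteration follows our trajectory. There are at most $2n^2+n$ types. The incorrect type must be among them, since otherwise $N(0)=0$. This proves property 1.

**Attraction.** Evaluate (5) at $e_0$. The rare type with the unshifted feature $Rz$ has $u=R(z^+-z_0)$, so its value of $p$ is exponentially small. By (11), it contributes $R(1+1/M+o(1))zz^\top$ to $A$ and $o(1)$ to $B$.

The other rare types have bounded $f_0,w_0$ and exponentially small rates, so they contribute $o(1)$ to $B$. The added types contribute $O(1)$ to $B$. Every contribution to $A$ is positive semidefinite.

Since the vectors $z$ form a basis, $\|A^{-1}\|=O(1/R)$ and $\|B\|=O(1)$. The same argument, with shifted features, applies at every $e_j$. So the Jacobian of (2) has norm at most $1-\gamma+O(1/R)$ at every point of the cycle. This is below 1 for large $R$, which proves property 2.

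**Likelihood.** The total true rate, $J_{\rm LL}(0)$ and $\int e_j\cdot s\,d\nu$ are all bounded in $R$. For any of our basis vectors $z$,
$$\int e^{e_j\cdot s}d\mu\ge e^{R(z_0-z^+)}/R\to\infty .$$
Property 3 follows for large $R$. ∎

## C Proof Details for the Cap

### C.1 Convergence Proof Details

Let $\ell(u)=\int_0^1e^{\gamma tu}dt$, so that $e^{\gamma u}-1=\gamma u\,\ell(u)$. Equation (4) says that $g=\ell$ at $u=\log\kappa$.

Since $\log g$ is strictly concave and $\log\ell$ is convex, $\log(g/\ell)$ is strictly concave. It vanishes at $0$, has slope $M/(M+1)-\gamma/2$ there, and tends to $-\infty$ at $+\infty$. If this slope is positive, (4) has a unique root $\kappa^*>1$, and
$$u\,(g(u)-\ell(u))\ge0\quad\text{for }u\le\log\kappa^*. \tag{14}$$
Whatever the slope,
$$g(u)<\ell(u)\quad\text{for }u>\log\kappa^*. \tag{15}$$

*Proof of Theorem 3.* By Lemma 1, the maximizer in (3) exists and is unique. Write $\theta=\theta_r$, $\delta=\delta_r$ and $u=\delta\cdot s$. The function $t\mapsto J_{\rm NC}(\theta+t\delta\mid\theta)$ on $[0,1]$ is largest at $t=1$, so its derivative there is nonnegative:
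$$\int u\,w(u)\,d\nu\ge\int u\,g(u)\,e^{\theta\cdot s}d\mu .$$
Consequently,
$$\begin{aligned}J_{\rm LL}(\theta+\gamma\delta)-J_{\rm LL}(\theta)&=\gamma\int u\,d\nu-\gamma\int u\,\ell(u)\,e^{\theta\cdot s}d\mu\\&\ge\gamma\int u\,(1-w(u))\,d\nu+\gamma\int u\,(g(u)-\ell(u))\,e^{\theta\cdot s}d\mu .\end{aligned}$$
The last integral is nonnegative by (14) and the cap. Call the preceding integral $Q(\delta)$. It is continuous in $\delta$. It is positive for $\delta\ne0$, by Assumption 2 and because $1-w(u)$ has the sign of $u$.

As $0$ is interior to $\mathcal C$, we have $\delta=0$ only if $\Phi(\theta,\theta)=0$, that is, only if $\theta=\hat\theta$. This proves strict ascent.

The iterates thus stay in a compact superlevel set of $J_{\rm LL}$, so the steps $\delta_r$ are bounded. Also $\sum_rQ(\delta_r)<\infty$, so $\delta_r\to0$. Eventually $\delta_r$ is interior to $\mathcal C$, and then $\Phi(\theta_r,\theta_r+\delta_r)=0$. Every limit point $\theta$ of the iterates therefore satisfies $\Phi(\theta,\theta)=0$ and equals $\hat\theta$. Once the constraint is inactive, (3) coincides with (2), and Theorem 1 gives the geometric rate. ∎

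### C.2 Sharpness Proof Details

*Proof of Theorem 4(a).* Fix $u\in(\log\kappa^*,\log\kappa)$. Take two types with features $1,\eta$, base rates $1,\eta$, and true rates $\eta,m$. Define $m$ by
$$\Phi(0,u)=g(u)-\eta w(u)+\eta^2g(\eta u)-m\eta\,w(\eta u)=0 .$$
As $\eta\to0$ we have $m\eta\to g(u)$, so $m>0$ for small $\eta$. The step $N(0)=u$ satisfies the cap. By (15),
$$J_{\rm LL}(\gamma u)-J_{\rm LL}(0)\to\gamma u\,(g(u)-\ell(u))<0.\qquad∎$$

For part (b), we need a version of Lemma 2 that uses only features with limited upward jumps.

**Lemma 4.** *Let $\gamma=1$ and $n=\lceil\log(30M\log M)\rceil$. Let $X=\{s\in\mathbb R^n:\Delta_i\le n\text{ for all }i\}$. For sufficiently large $M$, if $b\cdot\mathbf 1=0$ and (8) holds on $X$, then $b=0$.*

*Proof.* Suppose $b\ne0$. Write $b_k=a_{k-1}-a_k$ with $\sum_ka_k=0$, and rescale so that $\|a\|_1=1$. Then $y_i=\sum_ka_k\Delta_{i+k}$. The sawtooth belongs to $X$, so the first inequality of (8) gives $a\cdot\Gamma\ge0$.

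For the sawtooth, $f_i=e^{-i-2}(1+O(1/M))$ uniformly for $0\le i\le n-2$, and
$$(n+1)f_{-1}\le(n+1)(M+1)e^{-n}\le\tfrac1{30}+o(1).$$
We have $e^{-2}+e^{-2}/(1-e^{-1})\approx0.349$ and $e^{-2}-e^{-3}-\frac1{30}>0.052$. So for large $M$, equation (7) gives
$$0.3\le-\Gamma_0\le0.4,\qquad \Gamma_k-\Gamma_0\ge0.05\quad(k\ne0),\qquad\|\Gamma\|_\infty=O(n).$$
Moreover $\sum_k\Gamma_k=0$.

Let $v$ be the vector $\operatorname{sign}(a)/200$ with its mean subtracted from each coordinate. Then $\|v\|_\infty\le0.01$ and $a\cdot v=1/200$. The vector $-(\Gamma+v)\log M$ sums to zero, so it is the difference vector of some new feature $s$. From now on, $\Delta_i$, $w_i$ and $y_i$ refer to this feature. We have
$$0.29\log M\le\Delta_0\le0.41\log M,\qquad \Delta_i\le\Delta_0-0.03\log M\quad(i\ne0). \tag{16}$$
In particular $s\in X$. Also $y_0=a\cdot\Delta\le-(\log M)/200$, and $|y_i|=O(n\log M)$ uniformly in $i$.

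Since $\sum_iy_i=0$, the second inequality of (8) says that $\sum_i(1-w_i)y_i\ge0$. Now $1-w(u)=(e^u-1)/(e^u+M)$. By (16),
$$1-w_0\sim e^{\Delta_0}/M,\qquad |1-w_i|\le\max(1,e^{\Delta_i})/M\le M^{-0.03}\,e^{\Delta_0}/M\quad(i\ne0).$$
Dividing the inequality by $(1-w_0)\log M$ gives
$$0\le-\tfrac1{200}+O(n^2M^{-0.03}).$$
This is false for large $M$, because $n=O(\log M)$. ∎

*Proof of Theorem 4(b).* Use $n$ and $X$ from Lemma 4. For $s\in X$, the *block* of $s$ consists of $n$ correct types with features $\tau^is$ and a common base rate. Per unit of that rate, it contributes $\sum_i(f_i-w_i)\tau^is$ to $\Phi(e_0,e_1)$. The block of $\mathbf 1$ contributes a positive multiple of $\mathbf 1$. The incorrect type of B.2, with any fixed $\varepsilon>0$, contributes a negative multiple.

These contributions generate $\mathbb R^n$ as a convex cone. Otherwise some $b\ne0$ would satisfy $b\cdot\mathbf 1=0$ and $\sum_i(f_i-w_i)y_i\ge0$ on $X$. The set $X$ is invariant under adding $t\mathbf 1$, and the limits $t\to\pm\infty$ would give (8), contradicting Lemma 4.

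Start with the block of $e_0$, whose features span $\mathbb R^n$. Cancel its contribution using finitely many further blocks and the incorrect type. The resulting model has $N(e_0)=e_1$. It is invariant under cyclic shifts, so $N(e_j)=e_{j+1}$ for all $j$.

Every feature of this model lies in $X$. Hence each round multiplies each intensity by at most
$$e^n\le30e\,M\log M<82M\log M .$$
All these steps belong to $\mathcal C_\kappa$, so capped training follows the same cycle. ∎
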